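# Attractors from Nothing: Self-Trapping in Mean-Field Inference for Gaussian Process SDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent stochastic differential equations with a Gaussian process drift are used to look for attractors in noisy time series. The usual variational methods for these models, including SING-GP, make the latent path independent of the drift. We ask what their objective reports about dynamics that the data do not constrain, and we prove that it reports an attractor. With an RBF kernel, a long time horizon $T$ and few or no observations, the global optimum becomes certain that the drift contains a linear sink. The strength of the sink diverges, and we find its exact asymptotics. With a fixed inducing grid, the path is pinned to the inducing points and the contraction rate grows like $T^{1/3}$. For Matérn kernels, we prove a lower bound on the variational gap that holds for every dataset and every path distribution. It implies that abundant data do not prevent the collapse. If the model has one latent dimension too many, the fitted path concentrates on a set of polynomially small volume, and the fitted flow contracts at a polynomially large rate.

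## 1 Introduction

A Gaussian process SDE (GP-SDE) explains observations through a hidden diffusion whose drift has a Gaussian process prior [2, 3]. Its main scientific output is a flow field with error bars, from which one reads off stable states and slow manifolds. Hu, Smith and Linderman [1] developed SING-GP, a natural gradient method for fitting such models. Like its predecessors and the more recent GP-SDE Matching [4], it approximates the joint posterior of the path and the drift by a product.

Better optimization makes it important to know what the optimum is. The simplest test is to remove the data. The exact posterior is then the prior, and its mean flow field is zero. *Which flow field does the SING-GP objective select?*

A product approximation cannot let the path respond to fluctuations of the drift. It pays for uncertainty in the drift wherever the path may go, whether or not anything was observed. It can lower this cost by confining the path, and a confined path needs a restoring drift. We call the resulting feedback *self-trapping*. We prove four things about it:

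- (i) For the RBF kernel and SING's Gaussian path family, the optimum is an isotropic sink whose strength we determine, including the constant (Theorem 1).
- (ii) With fixed inducing points, the trap sits on those points and has strength of order $T^{1/3}$ (Theorem 2).
- (iii) For Matérn kernels, a product posterior must have either sharply varying marginals or a large gap, whatever the data (Theorem 3). This gives the exact order of the trap for scarce data (Theorem 4).
- (iv) With a spare latent dimension, collapse persists with order $T$ observations and learned hyperparameters (Theorem 5).

## 2 Background and problem statement

### 2.1 Gaussian process SDE models

The latent state lies in $\mathbb R^D$, and the model is
$$
dx_t=f(x_t)\,dt+dw_t,\qquad x_0\sim\mathcal N(0,I),\qquad 0\le t\le T,
$$
$$
f_1,\dots,f_D\overset{\text{iid}}\sim\mathcal{GP}(0,\kappa),\qquad y_i\mid x\sim\mathcal N(\mathbf Cx_{t_i}+\mathbf d,\mathbf R),\quad i=1,\dots,n .
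$$
Write $\pi$ for the prior of $f$ and $P_f$ for the path law given $f$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and let $\|\cdot\|$ denote the norm of $\mathcal H$ or $\mathcal H^D$. We use two kernels of variance $\sigma^2$:

- the RBF kernel $\kappa(x,x')=\sigma^2e^{-|x-x'|^2/2}$;
- the Matérn kernel with smoothness $\nu>1$ and Fourier transform $\hat\kappa(\omega)=c_{\nu,D}\,\sigma^2\ell^D(1+\ell^2|\omega|^2)^{-\nu-D/2}$. For this kernel we set $\theta=D/(2\nu+D)$.

Let $\mathcal E(x)=\frac12\sum_i|\mathbf R^{-1/2}(y_i-\mathbf Cx_{t_i}-\mathbf d)|^2$. Up to a constant factor, the evidence is the prior expectation $Z=\mathbb E e^{-\mathcal E}\le1$. We measure the amount of data by $Y=\sum_i(1+|y_i|^2)$. The data may depend on $T$, and all limits are as $T\to\infty$. Hyperparameters are fixed except in Theorem 5.

### 2.2 Mean-field variational inference

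For a product $Q\otimes q(f)$ of a path law and a drift law, the continuous-time evidence lower bound (ELBO) of [1, Appendix K] is
$$
\mathcal L=-\mathbb E_Q\mathcal E-\mathbb E_{q(f)}\mathrm{KL}(Q\|P_f)-\mathrm{KL}(q(f)\|\pi).
$$
Let $q_t$ be the marginals of $Q$, and let $\mu=\frac1T\int_0^Tq_t\,dt$ be its occupation measure. For a finite measure $\Lambda$, define an operator on $\mathcal H$ by $\langle u,\Phi_\Lambda u\rangle_{\mathcal H}=\int u^2d\Lambda$, and put
$$
\Psi(\Lambda)=\log\det(I+\Phi_\Lambda).
$$
Given $Q$, the optimal $q(f)$ is Gaussian. In a basis that whitens the prior, each coordinate has covariance $(I+\Phi_{T\mu})^{-1}$. We always use this covariance and denote the mean by $g\in\mathcal H^D$. Then $-\mathcal L$ equals
$$
F(Q,g)=\mathbb E_Q\mathcal E+\mathrm{KL}(Q\|P_g)+\tfrac12\|g\|^2+\tfrac D2\Psi(T\mu).\tag{1}
$$
This is the standard collapsed bound [2, 3, 6]; see Appendix B. The KL divergence to the exact joint posterior is
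$$\mathrm{Gap}=F+\log Z\le F.$$

With inducing points $\mathcal Z$, let $\Pi$ project onto $\mathcal H_{\mathcal Z}=\mathrm{span}\{\kappa(\cdot,z):z\in\mathcal Z\}$. Then $g$ is restricted to $\mathcal H_{\mathcal Z}^D$, and $\Psi(\Lambda)$ is replaced by
$$
\log\det(I+\Pi\Phi_\Lambda\Pi)+\int\varrho\,d\Lambda,\qquad \varrho(x)=\|(I-\Pi)\kappa(\cdot,x)\|^2.\tag{2}
$$
Only Theorem 2 uses this sparse version.

### 2.3 Fits and their contraction rate

The law $Q$ ranges over a family $\mathcal Q$. We assume that $\mathcal Q$ contains the stationary Ornstein–Uhlenbeck (OU) laws $dx=-a(x-z)\,dt+dw$, for all rates $a>0$ and centers $z$. SING uses the Gauss–Markov family of [5],
$$
dx_t=(A(t)x_t+b(t))\,dt+dw_t,\qquad q_t=\mathcal N(m(t),S(t)),\tag{3}
$$
with piecewise continuous coefficients.

A **fit** is a pair $(Q,g)$ with $F(Q,g)\le\inf F+1$. Every ELBO maximizer is a fit. We summarize a pair by
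$$
\chi=-\int\operatorname{div}g\,d\mu,\qquad J=\frac1T\int_0^T\!\!\int\frac{|\nabla q_t|^2}{q_t}\,dx\,dt .
$$
The **contraction rate** $\chi$ is the average rate at which the reported flow shrinks volume along the inferred path. The number $J$ is the average Fisher information of the marginals. For the family (3), it is the time average of $\operatorname{tr}S(t)^{-1}$.

## 3 Self-trapping of the variational posterior

### 3.1 The attractor selected by the RBF kernel

Define
$$
k_T=\frac{4\log T}{D\log\log T},\qquad a_T=\sigma\left(\frac{D\,2^{D/2}\,\Gamma(D/2+2)}{(D+1)!}\right)^{1/2}k_T^{D/4}.
$$

**Theorem 1.** Let $D\ge1$, let $\kappa$ be the RBF kernel, and let $\mathcal Q$ be the family (3). For any data with $Y=o(k_T^{D+1})$,
$$
\inf F\sim\frac{D}{2(D+1)!}\,k_T^D\log T .
$$
For any sequence of fits, there are sets of times of measure $(1-o(1))T$ on which the following limits hold uniformly:
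$$
A(t)/a_T\to-I,\qquad 2a_TS(t)\to I,
$$
$$
\mathbb E_{q(f)}\sup_{|x-c_t|\le\sqrt{k_T}/4}\big|f(x)-A(t)(x-c_t)\big|\to0,\qquad c_t=-A(t)^{-1}b(t).\tag{4}
$$

*Proof sketch.* Concavity of $\Psi$ and a Lagrange multiplier for the entropy balance reduce (1) to a problem at a single time. Mehler's formula diagonalizes that problem. Appendix C gives the details.

By (4), $q(f)$ becomes certain that a ball whose radius in lengthscales diverges drains into a vanishing neighborhood of $c_t$. In the plane, the rate is
$$a_T=\sigma\sqrt{\frac{8\log T}{3\log\log T}}.$$

For a fixed dataset, empty or not, the exact posterior of $f$ does not depend on $T$. Its density with respect to $\pi$ is at most $1/Z$. It therefore gives probability $O(e^{-ca_T^2})$ to the event that the supremum in (4) is at most one. Appending unobserved time to a recording is enough to create the sink.

### 3.2 Pinning to inducing points

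**Theorem 2.** Use the RBF kernel and the sparse objective (2). Let $\mathcal Z$ be a fixed finite set containing a point $z$ and its grid neighbors $z\pm\delta e_j$, $j=1,\dots,D$. If $Y=O(T^{2/3})$, then for every family $\mathcal Q$ and every fit,
$$
\chi\asymp T^{1/3},\qquad F\asymp T^{2/3},\qquad \int\min\{1,\operatorname{dist}(x,\mathcal Z)^2\}\,d\mu=O(T^{-1/3}).
$$

The residual variance $\varrho$ acts as a potential with a quadratic well at each inducing point (Appendix D). The possible locations of the trap are thus set by the numerical grid.

### 3.3 A gap bound for every dataset

The next result places no condition on the observations or on the form of $Q$. It does not require $(Q,g)$ to be a fit.

**Theorem 3.** Let $D\ge2$, $T\ge2$, and let $\kappa$ be Matérn. Suppose $F(Q,g)<\infty$. For every $K\ge1$ there is a set $\Omega\subset\mathbb R^D$ of volume at most $1/K$ such that
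$$
\mu(\Omega^c)\le C\left(\frac{K^{1-\theta}}{T^\theta}\,\mathrm{Gap}+\frac{J}{(TK)^{2/(2\nu+D)}}\right).\tag{5}
$$
Consequently,
$$
1+\mathrm{Gap}\ge c\left(\frac{T}{(1+J)^\nu}\right)^{\theta}.\tag{6}
$$
The constants $c,C>0$ depend only on $D$ and $\kappa$.

*Proof sketch.* Given $f$, conditioning on observations adds a gradient to the drift. No dataset can therefore cancel the rotational fluctuations of $f$ under $q(f)$, and a path law independent of $f$ cannot follow them. We count these fluctuations using small vortices with disjoint supports. See Appendix E.

The proof applies to any likelihood $\prod_ip(y_i\mid x_{t_i})$ with bounded, positive, continuous factors, including Poisson spike counts. The next theorem shows that (6) is attained up to constants.

**Theorem 4.** Let $D\ge2$, let $\kappa$ be Matérn, and put $a=T^{D/(4\nu+2D+D\nu)}$. If $Y=O(a^2)$, then for every family $\mathcal Q$ and every fit,
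$$
\chi\asymp J\asymp a,\qquad \mathrm{Gap}\asymp a^2 .
$$

In particular, allowing all path laws leaves the order of the attractor unchanged.

### 3.4 Abundant data and a spare latent dimension

Suppose now that the data come from a system of dimension $d\ge1$,
$$
du_t=f_*(u_t)\,dt+dw_t,\qquad u_0\sim\mathcal N(0,I_d),\qquad y_i\sim\mathcal N(\mathbf C_*u_{t_i}+\mathbf d_*,\mathbf R),
$$
observed at $n=O(T)$ deterministic times. We fit a Matérn model of dimension $D=d+r$ with $r\ge1$, under three assumptions.

- **(S1)** The drift $f_*$ is smooth, and it and each of its derivatives grow at most polynomially. The process does not explode, and its marginal densities are bounded by a fixed multiple of one Gaussian density.
- **(S2)** The family $\mathcal Q$ contains the product of the true smoothing law of $u$ with any centered stationary OU law on $\mathbb R^r$.
- **(S3)** A fit also optimizes $\Theta=(\mathbf C,\mathbf d,\sigma,\ell)$ over a fixed compact set with $\sigma,\ell>0$. This set contains a point with readout $([\mathbf C_*\ 0],\mathbf d_*)$.

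For a stable linear $f_*$, (S1) and (S2) hold with SING's family (3). If $\mathcal Q$ is unrestricted, (S2) always holds.

**Theorem 5.** Under (S1)–(S3), there is $c>0$ such that, with probability tending to one, every fit has $\chi\ge T^c$.

If $d\le3$, put $a=T^{D/(4\nu+2D+r\nu)}$ and fix $\delta>0$. With probability tending to one, every fit satisfies
$$
a^{r/D}\,T^{-\delta}\le\chi\le a\,T^\delta,
$$
and $\mu$ gives mass $1-o(1)$ to a set of volume at most $a^{-r/2}T^\delta$.

For example, fit a planar model to a noisy recording of a scalar OU process. The inferred path occupies an area of at most $T^{-1/(5\nu+4)+\delta}$, and the reported flow contracts at rate at least $T^{1/(5\nu+4)-\delta}$. The true system has only one, fixed, relaxation rate. Theorems 4 and 5 are proved in Appendix F.

## 4 Related work

**Bias of factorized posteriors.** Turner and Sahani [7] explained how variational learning favors parameters at which the bound is tight. For discrete-time GP state-space models, the optimal path distribution of Frigola et al. [8] already penalizes uncertainty in the transition function. The closest earlier work is Ialongo et al. [9], who showed experimentally that separating the path from the transition function gives overconfident dynamics. Herz et al. [10] study related ways in which probabilistic objectives distort learned dynamics. To our knowledge, no earlier result identifies the global GP-SDE optimum, proves that its contraction diverges, or bounds its gap from below for arbitrary data.

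**Richer path families.** Recent methods enlarge the set of path laws available to simulation-free inference [11, 12]. Smith, Trippe and Linderman [11] use a weighted Helmholtz decomposition to remove the gap caused by fixing one drift for given marginals. Theorem 3 uses the same orthogonality between gradients and weighted divergence-free fields. Here it exposes a gap that remains when every path law is allowed.

**Structure without signal.** Ghorbani, Javadi and Montanari [13] showed that mean-field inference can return nontrivial topics from uninformative data. Our mechanism resembles Pekar's product approximation for the polaron, in which a particle localizes in a field that it creates [14]. We take the term self-trapping from there.

**Information gain.** The functional $\Psi$ is familiar from GP regression [15], and sharp worst-case rates on fixed domains appear in [16]. We need its dependence on a shrinking design measure. Our estimates use the known Gaussian eigenbasis [17, §4.3.1] and the Berezin–Lieb coherent-state argument [18].

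## 5 Discussion

Strong contraction with narrow error bars can be produced by the mean-field objective alone. Two practical checks follow from the results: append unobserved time, and shift the inducing grid. Neither changes the exact posterior of the drift. Letting the path law depend on $f$, as proposed in [9], addresses the cause, since $Q=P_f$ with $q(f)=\pi$ is exact when there are no data.

Our results are asymptotic. They concern near-global optima of the continuous-time objective, and do not describe particular iterates or a fixed time grid. Theorems 1, 2 and 4 keep the kernel amplitude fixed; with no data, sending it to zero removes the gap. Theorem 5 does not show that the thin set is a manifold, and its two bounds on $\chi$ do not match. It also leaves open how strongly the exact posterior favors thin configurations in an over-specified model. Finally, the aggression analysis in [1] uses a finite-rank kernel that we do not treat, so we draw no conclusion about the line attractor reported there.

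# Appendix

- A: Technical facts
- B: The collapsed ELBO and the entropy balance
- C: Proof for the RBF kernel
- D: Proof for inducing points
- E: Proof of the gap bound
- F: Proofs for Matérn fits

## A Technical facts

Throughout, $L=\log T$. Constants $c,C>0$ may change from line to line, but do not depend on $T$, the data or the fit. We write $\gamma_S$ for the $\mathcal N(0,S)$ density, $\mathsf H$ for differential entropy and $\mathsf I$ for Fisher information. We use three standard facts.

**(A1) Girsanov's theorem under finite entropy [19].** Let $P$ be a diffusion law with unit noise, initial law $p_0$ and drift $\tilde b_t$. If $\mathrm{KL}(Q\|P)<\infty$, then $Q$ has unit noise and an adapted drift $b_t$, and
$$
\mathrm{KL}(Q\|P)\ge\mathrm{KL}(q_0\|p_0)+\tfrac12\mathbb E_Q\int_0^T|b_t-\tilde b_t|^2dt .
$$
Equality holds when the equation for $P$ is unique in law.

**(A2) Regularity of the drift.** For both kernels, elements of $\mathcal H^D$ are $C^1$, with $\sup(|g|+|\nabla g|)\le C\|g\|$. Prior samples are also $C^1$. Stationarity, Gaussian tails on unit cubes and Borel–Cantelli show that
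$$
N(f)=\sup_x\frac{|f(x)|+|\nabla f(x)|}{\log(e+|x|)}
$$
is almost surely finite. Hence $P_f$ is well defined, and Fernique's theorem [20] gives $\mathbb E_\pi e^{cN(f)^2}\le C$. By rescaling, the constants are uniform over compact sets of positive $(\sigma,\ell)$.

**(A3) Doob's transform.** The posterior path law $P_f^y$ given $f$ has unit noise and drift $f+\nabla\log h_f(t,\cdot)$. Here $h_f(t,x)$ is the likelihood of the observations after time $t$, given $x_t=x$. It is positive and bounded. By interior parabolic regularity, it is $C^1$ in $x$ between observation times.

## B The collapsed ELBO and the entropy balance

Fix $Q$. By the Gibbs variational principle, the optimal $q(f)$ is proportional to $\pi(df)\,e^{-\mathrm{KL}(Q\|P_f)}$. By (A1), $\mathrm{KL}(Q\|P_f)$ is quadratic in $f$, with quadratic part $\frac T2\int|f|^2d\mu$. This gives the covariance $(I+\Phi)^{-1}$, where $\Phi=\Phi_{T\mu}$. With this covariance and mean $g$,
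$$
\begin{aligned}
\mathbb E_{q(f)}\mathrm{KL}(Q\|P_f)&=\mathrm{KL}(Q\|P_g)+\tfrac D2\operatorname{tr}\Phi(I+\Phi)^{-1},\\
\mathrm{KL}(q(f)\|\pi)&=\tfrac12\|g\|^2+\tfrac D2\log\det(I+\Phi)-\tfrac D2\operatorname{tr}\Phi(I+\Phi)^{-1}.
\end{aligned}
$$
Adding these proves (1). In the sparse case, the same calculation applies on $\mathcal H_{\mathcal Z}$. The orthogonal component keeps its prior and contributes $\frac{DT}2\int\varrho\,d\mu$, which proves (2).

All terms of $F$ are nonnegative. The functional $\Psi$ is increasing and concave, and $\Psi(s\Lambda)\le s\Psi(\Lambda)$ for $s\ge1$.

**Lemma 1.** If $T\ge2$ and $F(Q,g)\le U$, then
$$
\sup_t\mathbb E_Q|x_t|^2\le CT^2(1+U),\qquad \mathsf H(q_T)-\mathsf H(q_0)\le C(U+L),
$$
$$
\tfrac14J-C(1+U/T)\le\chi\le C\sqrt U .
$$

*Proof.* By (A1), $Q$ has drift $g(x_t)+v_t$ with $\mathbb E\int|v_t|^2dt\le2U$, and $\mathrm{KL}(q_0\|\gamma_I)\le U$. The entropy inequality gives $\mathbb E|x_0|^2\le C(1+U)$. Since $\sup(|g|+|\nabla g|)\le C\sqrt U$, the moment bound and the upper bound on $\chi$ follow.

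We have $-\mathsf H(q_0)\le U$ because $\gamma_I\le1$. Also, $\mathsf H(q_T)$ is at most the entropy of a Gaussian with the same second moment. This proves the entropy bound.

For the remaining inequality, put $x_t^\epsilon=x_t+\epsilon\xi$, where $\xi$ is an independent standard Gaussian. This process has smooth positive densities $q_t^\epsilon$ and drift $g(x_t^\epsilon)+v_t^\epsilon$, with $v^\epsilon\to v$ in $L^2$ as $\epsilon\to0$. Its Fokker–Planck equation gives
$$
\mathsf H(q_T^\epsilon)-\mathsf H(q_0^\epsilon)=\int_0^T\Big(\tfrac12\mathsf I(q_t^\epsilon)+\mathbb E\operatorname{div}g(x_t^\epsilon)-\mathbb E[v_t^\epsilon\cdot\nabla\log q_t^\epsilon(x_t^\epsilon)]\Big)dt .
$$
The last expectation is at most $\frac14\mathsf I(q_t^\epsilon)+\mathbb E|v_t^\epsilon|^2$. The left side is at most $C(U+L)$ for all $\epsilon\le1$, since $\mathsf H(q_0^\epsilon)\ge\mathsf H(q_0)$. Divide by $T$, let $\epsilon\to0$, and use lower semicontinuity of $\mathsf I$. ∎

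**Lemma 2.** If $\mu(\Omega)\ge\frac12$, then $J\ge c|\Omega|^{-2/D}$.

*Proof.* Convexity gives $\mathsf I(\mu)\le J$. The Gagliardo–Nirenberg inequality for $\sqrt\mu$ gives $\int\mu^{1+2/D}dx\le C\,\mathsf I(\mu)$. By Hölder's inequality, $\mu(\Omega)\le|\Omega|^{2/(D+2)}(CJ)^{D/(D+2)}$. ∎

## C Proof for the RBF kernel

Set
$$
a=a_T,\quad \beta=\log(2a),\quad k=\frac L\beta,\quad E=\frac{Dk^{D+1}}{2(D+1)!},\quad R=\frac E{a^2},\quad F_*=E\Big(\beta+\frac D2\Big).
$$
Then $k\sim k_T$, and the constant in $a_T$ is chosen so that
$$
R\sim\frac{(k/2)^{D/2+1}}{\sigma^2\,\Gamma(D/2+2)}.\tag{7}
$$

### C.1 Calculations for one Gaussian marginal

Let $\gamma=\mathcal N(m,S)$. Use coordinates centered at $m$ along the eigenvectors $e_i$ of $S$, with eigenvalues $s_i$. Define $\beta_i>0$ and $B_i=e^{-\beta_i}$ by
$$
e^{\beta_i}+e^{-\beta_i}=2+1/s_i,\qquad\text{so that}\qquad 1/s_i\le e^{\beta_i}\le2+1/s_i.\tag{8}
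$$
Let $h_j$ be the Hermite polynomials, orthonormal for $\mathcal N(0,1)$. For complex $|z|<1$, Mehler's formula states that
$$
\sum_jz^jh_j(u)h_j(u')=(1-z^2)^{-1/2}\exp\frac{2zuu'-z^2(u^2+u'^2)}{2(1-z^2)}.\tag{9}
$$
In one coordinate, put
$$
\varphi_j(x)=(1-B^2)^{1/4}B^{j/2}\,h_j\big(x\sqrt{(1-B^2)/B}\big)\,e^{-(1-B)x^2/2}.
$$
For $\alpha\in\mathbb N^D$, let $\varphi_\alpha$ be the product over coordinates.

Taking $z=B$ in (9) gives $\kappa(x,x')=\sigma^2\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(x')$. By Hermite orthogonality, the functions $\sigma\varphi_\alpha$ are orthogonal in $L^2(\gamma)$, with squared norms
$$
\lambda_\alpha=\lambda_0e^{-\sum_i\alpha_i\beta_i},\qquad\lambda_0=\sigma^2\prod_i(1-B_i),\qquad\sum_\alpha\lambda_\alpha=\sigma^2.
$$
They therefore form an orthonormal basis of $\mathcal H$, and $\Psi(T\gamma)=\sum_\alpha\log(1+T\lambda_\alpha)$. Using $\log(1+s)\ge s/(1+s)$, and separately comparing the sum with an integral, we get
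$$
\Psi(T\gamma)\ge\frac{T\sigma^2}{1+T\lambda_0},\qquad \Psi(T\gamma)\ge\frac{(\log (T\lambda_0))_+^{D+1}}{(D+1)!\prod_i\beta_i}.\tag{10}
$$
If $S=I/(2a)$, then $\beta_i\ge\beta$, and the opposite integral comparison gives
$$
\tfrac D2\Psi(T\gamma)\le\tfrac D2\int_{\mathbb R_+^D}\log\big(1+\sigma^2Te^{D\beta-\beta\sum_iu_i}\big)du=E\beta+o(E).\tag{11}
$$

Next take $z=i\sqrt B$ in (9), and evaluate the formula and its $u'$-derivative at $u'=0$. With $\tau=((1+B)/(1-B))^{1/4}\ge1$, we obtain
$$
1=\tau\sum_j|h_j(0)|\varphi_j(x),\qquad x=\tau^3\sum_j|h_j'(0)|\varphi_j(x),\tag{12}
$$
both pointwise and in $L^2(\gamma)$. Formula (9) also gives
$$
\sum_jh_j(0)^2z^j=(1-z^2)^{-1/2},\qquad\sum_jh_j'(0)^2z^j=z(1-z^2)^{-3/2}.\tag{13}
$$

**Lemma 3.** There are positive $R_0,\dots,R_D$, depending on $S$ and $T$, such that every affine field $l(x)=v+A(x-m)$ satisfies
$$
\min_g\big\{\|g\|^2+T\|g-l\|_{L^2(\gamma)}^2\big\}=R_0|v|^2+\sum_{i=1}^DR_i|Ae_i|^2 .
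$$
For $i\ge1$ they have the following properties.

- (a) $1/R_i\le\sigma^2+1/(Ts_i)$.
- (b) If $\lambda_0\ge L^{-C}$ and $\max_j\beta_j\le C\log L$, then $R_i\ge cR$ for large $T$.
- (c) If $\beta_j\sim\beta$ for all $j$, then $R_i\sim R$ and $R_0\asymp R/k$.

*Proof.* Write $l=\sum l_\alpha\varphi_\alpha$. Minimizing each coefficient gives the value $\sigma^{-2}\sum W_\alpha|l_\alpha|^2$, where $W_\alpha=T\lambda_\alpha/(1+T\lambda_\alpha)$. By parity, the expansions of $1,x_1,\dots,x_D$ use disjoint sets of indices. This proves the formula.

For (a), let $u\in\mathcal H$. Gaussian integration by parts and $|\partial_iu|\le\sigma\|u\|$ give
$$
1=\mathbb E_\gamma\partial_iu+\frac{\mathbb E_\gamma[(x_i-u)x_i]}{s_i}\le\sigma\|u\|+\frac{\|x_i-u\|_{L^2(\gamma)}}{\sqrt{s_i}} .
$$
Apply Cauchy–Schwarz and minimize over $u$.

For (b) and (c), first omit the factors $\tau$. By (13), the squared coefficients of $x_i$, grouped by $|\alpha|$, have generating function $z(1-z^2)^{-D/2-1}$. Their sum over $|\alpha|\le j$ is asymptotic to $(j/2)^{D/2+1}/\Gamma(D/2+2)$. For the constant function, the generating function is $(1-z^2)^{-D/2}$ and the sum has order $j^{D/2}$.

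In case (b), $W_\alpha\ge\frac12$ for $|\alpha|\le ck$, and every $\tau\ge1$. In case (c), every $\tau\to1$. For fixed $\epsilon>0$, the weights then tend to one uniformly on $|\alpha|\le(1-\epsilon)k$. The indices with $|\alpha|\ge(1+\epsilon)k$ contribute $o(1)$, since $W_\alpha\le T\lambda_\alpha$. Both claims now follow from (7). ∎

### C.2 A lower bound at a single time

Put $\eta=E/a$ and $p_i=1/(2as_i)$. Define
$$
\mathcal G(v,A,S)=\tfrac12R_0|v|^2+\tfrac12\sum_iR_i|Ae_i|^2+\tfrac D2\Psi(T\gamma)+\eta\big(\operatorname{tr}A+\tfrac12\operatorname{tr}S^{-1}\big),
$$
$$
\Delta(v,A,S)=\frac{R_0|v|^2}{2E}+\tfrac14\|A/a+I\|_{\mathrm F}^2+\sum_i(p_i-1-\log p_i).
$$

**Lemma 4.** Uniformly in $v$, $A$ and $S\succ0$,
$$\mathcal G\ge F_*+E\big(\min\{1,\Delta\}-o(1)\big).$$

*Proof.* It suffices to consider an arbitrary sequence of triples, with $T\to\infty$, along which $\mathcal G\le F_*+E$. Complete the squares:
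$$
\tfrac12R_i|Ae_i|^2+\eta\,e_i\cdot Ae_i=\tfrac12R_i\Big|Ae_i+\frac\eta{R_i}e_i\Big|^2-\frac{\eta^2}{2R_i}.\tag{14}
$$
It follows that
$$
\tfrac D2\Psi(T\gamma)+\tfrac\eta2\operatorname{tr}S^{-1}\le F_*+E+\sum_i\frac{\eta^2}{2R_i}.\tag{15}
$$

*Crude bounds.* Insert Lemma 3(a) into (15). Since $\eta/T\to0$, both $\Psi(T\gamma)$ and $\operatorname{tr}S^{-1}$ are at most $L^C$. Then (8) gives $\beta_i\le C\log L$, and the first bound in (10) gives $\lambda_0\ge L^{-C}$. Thus Lemma 3(b) applies.

*The logarithmic scale.* Since $\eta^2/R=E$, the right side of (15) is now at most $E(\beta+C)$. Hence $\operatorname{tr}S^{-1}\le Ca\beta$, and so $\beta_i\le\beta+\log\beta+C$. The second bound in (10) reads
$$
\tfrac D2\Psi(T\gamma)\ge E\beta\Big(1-\frac{C\log L}L\Big)\prod_i\frac\beta{\beta_i}.\tag{16}
$$
Therefore $\prod_i(\beta/\beta_i)\le1+o(1)$. Together with the upper bounds on the $\beta_i$, this forces $\beta_i\sim\beta$ for every $i$. Lemma 3(c) gives $R_i\sim R$, and (8) gives $\beta_i=\beta+\log p_i+o(1)$.

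*The constant.* By convexity, $\prod_i(\beta/\beta_i)\ge1-\sum_i(\beta_i-\beta)/\beta$. So (16) yields
$$\tfrac D2\Psi(T\gamma)\ge E\Big(\beta-\sum_i\log p_i-o(1)\Big).$$
Also $\frac\eta2\operatorname{tr}S^{-1}=E\sum_ip_i$. The sum of (14) over $i$ is at least $E\big(\frac14\|A/a+I\|_{\mathrm F}^2-\frac D2-o(1)\big)$. Adding these estimates gives $\mathcal G\ge F_*+E(\Delta-o(1))$. ∎

### C.3 Proof of Theorem 1

*Upper bound.* Let $Q$ be the centered stationary OU law of rate $a$. Let $g$ be the minimizer in Lemma 3 for $l(x)=-ax$. The data cost $O(Y)$ and the initial law costs $O(\log a)$. Lemma 3(c) and (11) give
$$\inf F\le\tfrac D2E+E\beta+o(E)=F_*+o(E).$$

*Lower bound.* Take a fit. Put $l_t(x)=A(t)x+b(t)$ and $v(t)=l_t(m(t))$. By (A1) and concavity of $\Psi$,
$$
F\ge\frac1T\int_0^T\Big(\tfrac12\|g\|^2+\tfrac T2\|g-l_t\|_{L^2(q_t)}^2+\tfrac D2\Psi(Tq_t)\Big)dt .
$$
The equation $\dot S=AS+SA^\top+I$ gives $\frac d{dt}\mathsf H(q_t)=\operatorname{tr}A+\frac12\operatorname{tr}S^{-1}$. Therefore
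$$
F\ge\frac1T\int_0^T\mathcal G(v(t),A(t),S(t))\,dt-\eta\,\frac{\mathsf H(q_T)-\mathsf H(q_0)}T .
$$
By Lemma 1, the subtracted term is at most $L^C/T$. Lemma 4 and the upper bound now give
$$
F=F_*+o(E),\qquad\frac1T\int_0^T\min\{1,\Delta(t)\}\,dt\to0 .
$$
This proves the asymptotics of $\inf F$. It also gives sets of times of measure $(1-o(1))T$ on which $\Delta(t)\to0$ uniformly. On these sets $A/a\to-I$ and $2aS\to I$. Lemma 3(c) then gives $|v|=o(a\sqrt k)$, so $|c_t-m(t)|=o(\sqrt k)$.

*The sink.* By (A1) and Appendix B, $\int_0^T\mathbb E_{q(f)}\|f-l_t\|_{L^2(q_t)}^2dt\le2F$. After removing a fraction $1/L$ of the times, the integrand is at most $L^C/T$.

Fix a remaining time and expand $f-l_t=\sum\delta_\alpha\varphi_\alpha$ in the basis for $\gamma=q_t$. For $|\alpha|\le k/2$,
$$
\mathbb E|\delta_\alpha|^2\le\frac{L^C}{T\lambda_\alpha}\le T^{-1/3}.
$$
For every $\alpha$, the coefficient of $f$ has second moment at most $\sigma^2(\|g\|^2+D)$. Combining this with (12) gives $\mathbb E|\delta_\alpha|\le L^C(1+|\alpha|)$.

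Since $B_i\to0$, we may take $z=4B_i$ in (9). This gives $\sum_j4^j\varphi_j(x)^2\le2e^{4x^2}$ in each coordinate, and hence
$$|\varphi_\alpha(x)|\le C\,2^{-|\alpha|}e^{2|x-m(t)|^2}.$$
Summing over $\alpha$,
$$
\mathbb E_{q(f)}\sup_{|x-m(t)|\le\sqrt k/3}|f(x)-l_t(x)|\le Ce^{2k/9}\big(T^{-1/6}+L^C2^{-k/2}\big).
$$
The right side tends to zero, because $k=o(L)$ and $\frac29<\frac12\log2$. For large $T$, this ball contains the ball in (4). ∎

## D Proof for inducing points

*Proof of Theorem 2.* We first show that
$$
\varrho(x)\asymp\min\{1,\operatorname{dist}(x,\mathcal Z)^2\}.\tag{17}
$$
The function $\varrho$ is smooth and tends to $\sigma^2$ at infinity. By strict positive definiteness, it vanishes exactly on $\mathcal Z$. At $z'\in\mathcal Z$, its quadratic Taylor term in direction $v$ is $\|(I-\Pi)\partial_v\kappa(\cdot,z')\|^2$.

This term is positive for $v\ne0$. Indeed, after taking Fourier transforms and dividing by $\hat\kappa$, elements of $\mathcal H_{\mathcal Z}$ become bounded functions, while the derivative becomes unbounded. This proves (17).

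Define
$$g^0_j(x)=-\delta^{-1}e^{-|x-z|^2/2}\sinh(\delta(x_j-z_j)).$$
This is a multiple of $\kappa(x,z+\delta e_j)-\kappa(x,z-\delta e_j)$, so $g^0\in\mathcal H_{\mathcal Z}^D$. It satisfies $|g^0(x)+x-z|\le C|x-z|^3$ everywhere.

Take $g=ag^0$, and let $Q$ be the stationary OU law with rate $a=T^{1/3}$ and center $z$. Then $\mathrm{KL}(Q\|P_g)\le C(L+T/a)$. The determinant term in (2) is $O(L)$, and the residual term is $O(T/a)$. Hence
$$
\inf F\le C(Y+L+a^2+T/a)\le CT^{2/3}.
$$

For a fit, (2) and (17) now give the stated distance bound. By Markov's inequality, at least half of $\mu$ lies within distance $CT^{-1/6}$ of $\mathcal Z$. Lemma 2 gives $J\ge cT^{1/3}$. Lemma 1 then gives
$$cT^{1/3}\le\chi\le C\sqrt F\le CT^{1/3}.\qquad∎$$

## E Proof of the gap bound

*Proof of Theorem 3.* Lemma 1 shows that $J<\infty$. For vector-valued processes, write $\langle U,V\rangle_Q=\mathbb E_Q\int_0^TU_t\cdot V_t\,dt$, evaluating vector fields at $x_t$. Let $b$ be the drift of $Q$. The chain rule for KL, (A1) and (A3) give
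$$
2\,\mathrm{Gap}\ge2\,\mathbb E_{q(f)}\mathrm{KL}(Q\|P_f^y)\ge\mathbb E_{q(f)}\|b-f-\nabla\log h_f\|_Q^2.\tag{18}
$$

*Step 1: test fields that remove the data.* Let $\nabla^\perp=(-\partial_2,\partial_1,0,\dots,0)$. Fix $\psi\in C_c^\infty((0,1)^D)$ with $\int|\nabla^\perp\psi|^2=1$. Set $\epsilon=(TK)^{-1/(2\nu+D)}\le1$. For $z\in\mathbb R^D$, define
$$
\psi_z(x)=\epsilon\,\psi\Big(\frac{x-z}\epsilon\Big),\qquad\phi_z=\nabla^\perp\psi_z,\qquad V_z(t,\cdot)=\phi_z+\psi_z\nabla^\perp\log q_t .
$$
For almost every $t$, the field $q_tV_z=\nabla^\perp(q_t\psi_z)$ is integrable, compactly supported and divergence free. Thus $\langle\nabla\log h_f,V_z\rangle_Q=0$.

As $z$ ranges over a lattice $z_0+\epsilon\mathbb Z^D$, the fields $V_z$ have disjoint supports. Bessel's inequality in (18), and the fact that $b$ does not depend on $f$, give
$$
2\,\mathrm{Gap}\ge\sum_{z\in z_0+\epsilon\mathbb Z^D}\frac{\operatorname{Var}_{q(f)}\langle f,V_z\rangle_Q}{\|V_z\|_Q^2}.\tag{19}
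$$
Terms with $\|V_z\|_Q=0$ are read as zero.

*Step 2: the contribution of one vortex.* Put $M(z)=\|\phi_z\|_Q^2$ and $M'(z)=\|V_z-\phi_z\|_Q^2$. Since $q(f)$ has precision $I+\Phi_{T\mu}$, Cauchy–Schwarz gives
$$
\operatorname{Var}_{q(f)}\langle f,V_z\rangle_Q\ge\frac{\langle\phi_z,V_z\rangle_Q^2}{\|\phi_z\|^2+M(z)} .
$$
The squared $\|\cdot\|_Q$-distance from $\phi_z$ to the span of $V_z$ is at most $M'(z)$. Hence $\langle\phi_z,V_z\rangle_Q^2/\|V_z\|_Q^2\ge M(z)-M'(z)$.

The norm of $\mathcal H$ is equivalent to the Sobolev norm of order $\nu+D/2$. Scaling therefore gives $\|\phi_z\|^2\le C\epsilon^{-2\nu}=CTK\epsilon^D$. So the term indexed by $z$ in (19) is at least
$$
\frac{(M(z)-M'(z))_+}{CTK\epsilon^D+M(z)}.\tag{20}
$$

*Step 3: averaging over lattices.* We have $M(z)=T\epsilon^D\rho(z)$, where $\rho$ is the density of $X-\epsilon\xi$ for independent $X\sim\mu$ and $\xi\sim|\nabla^\perp\psi|^2$. By Fubini's theorem,
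$$\int M'(z)\,dz\le C\epsilon^{D+2}TJ.$$
Average (19) over $z_0\in[0,\epsilon)^D$, and keep only the points with $\rho(z)\le K$. By (20),
$$
\mathrm{Gap}\ge\frac c{\epsilon^D}\int_{\{\rho\le K\}}\frac{M-M'}{TK\epsilon^D}\,dz\ge\frac c{K\epsilon^D}\Big(\int_{\{\rho\le K\}}\rho\,dz-C\epsilon^2J\Big).
$$
The set $\Omega_0=\{\rho>K\}$ has volume at most $1/K$. Moreover, $\int_{\Omega_0^c}\rho=\mathbb E_\xi\,\mu(\Omega_0^c+\epsilon\xi)$, so some translate $\Omega$ of $\Omega_0$ has $\mu(\Omega^c)\le\int_{\Omega_0^c}\rho$. Since $K\epsilon^D=K^{1-\theta}T^{-\theta}$, this proves (5).

*Step 4: proof of (6).* Take $K=C_1(1+J)^{D/2}$, with $C_1$ so large that Lemma 2 forces $\mu(\Omega)<\frac12$. With $s=T/(1+J)^\nu$, inequality (5) becomes
$$
\tfrac12\le C\big(s^{-\theta}\,\mathrm{Gap}+s^{-2/(2\nu+D)}\big).
$$
For $s$ above a constant, this gives $\mathrm{Gap}\ge cs^\theta$. For smaller $s$, (6) holds after decreasing $c$. ∎

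The constants in this proof are uniform over compact sets of positive $(\sigma,\ell)$.

## F Proofs for Matérn fits

### F.1 The cost of a thin Gaussian

**Lemma 5.** Let $D=d+r$ with $d\ge0$, fix $v>0$, and let $S=\operatorname{diag}(vI_d,I_r/(2a))$ with $1\le a\le T$. Then
$$
\Psi(T\gamma_S)\le C\big(T^\theta a^{-r(1-\theta)/2}+a^{d/2}L^{D+1}\big).
$$

*Proof.* Let $\mathcal K$ be convolution with $\kappa$ on $L^2(\mathbb R^D)$. The operator $\mathcal M=T\sqrt{\gamma_S}\,\mathcal K\sqrt{\gamma_S}$ has the same nonzero eigenvalues as $\Phi_{T\gamma_S}$.

By Plancherel's theorem, the unit vectors $u_{z,\omega}(x)=\sqrt{\gamma_S(x-z)}\,e^{i\omega\cdot x}$ resolve the identity with respect to $dz\,d\omega/(2\pi)^D$. Computing the trace with these vectors and applying Jensen's inequality gives
$$
\operatorname{tr}\log(I+\mathcal M)\le\iint\log\big(1+\langle u_{z,\omega},\mathcal Mu_{z,\omega}\rangle\big)\frac{dz\,d\omega}{(2\pi)^D}.
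$$
Since $\gamma_S(x)\gamma_S(x-z)=\gamma_{2S}(z)\gamma_{S/2}(x-z/2)$, the inner product equals $T\gamma_{2S}(z)\,\mathbb E\hat\kappa(\omega+\xi)$, where $\xi\sim\mathcal N(0,(2S)^{-1})$. Splitting at $|\xi|=|\omega|/2$ gives
$$
\mathbb E\hat\kappa(\omega+\xi)\le C|\omega|^{-2\nu-D}+Ce^{-c|\omega|^2/a}.
$$
Now use $\log(1+s+t)\le\log(1+s)+\log(1+t)$. The first term integrates to
$$CT^\theta\int\gamma_{2S}^\theta\,dz\le CT^\theta a^{-r(1-\theta)/2}.$$
In the second, substitute $z=S^{1/2}z'$ and $\omega=\sqrt a\,\omega'$. The result is at most
$$Ca^{d/2}\int_{\mathbb R^{2D}}\log(1+T^Ce^{-c|w|^2})\,dw\le Ca^{d/2}L^{D+1}.\qquad∎$$

Below, $\zeta$ is a fixed smooth, compactly supported function equal to one on the unit ball. We also use the identity
$$
a^2=T^\theta a^{-r(1-\theta)/2}\qquad\text{for }a=T^{D/(4\nu+2D+r\nu)}.\tag{21}
$$

### F.2 Proof of Theorem 4

Take the centered stationary OU law of rate $a$, and $g(x)=-ax\zeta(x)$. Then
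$$\|g\|^2\le Ca^2,\qquad \mathrm{KL}(Q\|P_g)\le C(L+Ta^2e^{-ca}),\qquad \mathbb E_Q\mathcal E\le CY.$$
Lemma 5 with $d=0$ and (21) give $\Psi\le Ca^2$. Thus every fit has $\mathrm{Gap}\le F\le Ca^2\le CT$.

For $r=D$, identity (21) says that $a^2=(T/a^\nu)^\theta$. So (6) gives $J\ge ca$. Lemma 1 then gives $ca\le\chi\le Ca$ and $J\le Ca$. A second use of (6) gives $\mathrm{Gap}\ge ca^2$. ∎

### F.3 Proof of Theorem 5

If $d\le3$, take $a$ as in (21). Otherwise take $a=T^{\epsilon_0}$ for a small fixed $\epsilon_0>0$. In both cases,
$$U=T^\theta a^{-r(1-\theta)/2}$$
is at least $\max\{a^2,a^{d/2}\}$. Let $Z_*$ be the expectation of $e^{-\mathcal E}$ under the true path law and readout. It is proportional to the density of the data.

*Step 1: a competitor.* Write $x=(u,z)\in\mathbb R^d\times\mathbb R^r$. Let $\tilde P$ be the product of the true law of $u$ and the centered stationary OU law of rate $a$. Use the true readout, and take
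$$
Q=\tilde P(\,\cdot\mid y),\qquad g(x)=\zeta(x/L)\,(f_*(u),-az).
$$
Assumption (S2) allows this choice of $Q$. By (S1), $\|g\|^2\le a^2L^C$. Also by (S1), every marginal of $\tilde P$ is at most $C\gamma_S$, with $S$ as in Lemma 5 for some $v$.

The field $g$ equals the drift of $\tilde P$ on $|x|\le L$. Gaussian tails and Girsanov's theorem therefore give $\mathrm{KL}(\tilde P\|P_g)\le CL$. By Bayes' formula,
$$
F(Q,g)+\log Z_*=\mathbb E_Q\log\frac{d\tilde P}{dP_g}+\tfrac12\|g\|^2+\tfrac D2\Psi(T\mu).
$$

Averaging $Q$ over the data gives $\tilde P$. So the positive part of the first term on the right has mean at most $\mathrm{KL}(\tilde P\|P_g)+1$. Concavity and Lemma 5 give $\mathbb E_y\Psi(T\mu)\le C\Psi(T\gamma_S)\le UL^C$. By Markov's inequality, with probability tending to one, every fit satisfies
$$
F+\log Z_*\le UL^C.\tag{22}
$$

Jensen's inequality gives $-\log Z_*\le CY$, and $\mathbb E_yY=O(T)$. We may therefore also assume that $Y\le TL$ and $F\le CTL$. Lemma 1 then gives
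$$
\sup_t\mathbb E_Q|x_t|^2\le T^C,\qquad J\le4\chi+CL.\tag{23}
$$

*Step 2: discretizing the hyperparameters.* Keep the pair $(Q,g)$ of a fit fixed, and move $\Theta$ by a small distance $s$. By (23), $\mathbb E_Q\mathcal E$ changes by at most $sT^C$. The function $\hat\kappa$ changes by a factor $e^{O(s)}$, uniformly in $\omega$. Hence so do $\|g\|^2$ and $\Psi(T\mu)$. The quantities $\mu$, $\chi$ and $J$ do not change.

We may thus replace $\Theta$ by a point of a deterministic net of size $T^C$, increasing $F$ by at most one. From now on, $q(f)$ and $\mathrm{Gap}$ refer to that point.

*Step 3: bounding the gap and the drift.* For each point of the net, define
$$
W_\Theta=\frac1{Z_*}\,\mathbb E_{f\sim\pi}\Big[e^{cN(f)^2}\,\mathbb E_{P_f}e^{-\mathcal E}\Big].
$$
The likelihoods share one normalizing constant, because $\mathbf R$ is fixed. So (A2) gives $\mathbb E_yW_\Theta=\mathbb E_\pi e^{cN(f)^2}\le C$. With probability tending to one, $W_\Theta\le T^C$ on the whole net.

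Clearly $Z\le Z_*W_\Theta$. The Gibbs variational principle also gives $c\,\mathbb E_{q(f)}N(f)^2-F\le\log(Z_*W_\Theta)$. Combining these facts with (22) and Jensen's inequality yields
$$
\mathrm{Gap}\le UL^C,\qquad N(g)^2\le\mathbb E_{q(f)}N(f)^2\le UL^C.\tag{24}
$$
By (23) and (24),
$$
\chi\le CN(g)\int\log(e+|x|)\,d\mu\le\sqrt U\,L^C,\qquad J\le\sqrt U\,L^C.\tag{25}
$$

*Step 4: collapse.* Insert (24) into (6). Since $\nu\theta=D(1-\theta)/2$, we obtain $J\ge a^{r/D}L^{-C}$. By (23), the same kind of bound holds for $\chi$:
$$\chi\ge a^{r/D}L^{-C}.$$
This proves both lower bounds in the theorem.

Now let $d\le3$, so that $U=a^2$. The upper bound on $\chi$ is (25). For the volume statement, it suffices to treat small $\delta$. Apply (5) with $K=a^{r/2}T^{-\delta}\ge1$. The definition of $a$ gives $(Ta^{r/2})^{2/(2\nu+D)}=a^{(4+r)/D}$. Therefore $|\Omega|\le a^{-r/2}T^\delta$, and
$$
\mu(\Omega^c)\le L^C\big(T^{-\delta(1-\theta)}+a^{(d-4)/D}\,T^\delta\big)\to0.\qquad∎
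$$
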